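\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{THE}{Theorem}[section]
\newtheorem{LEM}[THE]{Lemma}
\newtheorem{PRO}[THE]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ny}{n\rightarrow\infty}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\brho}{\boldsymbol\rho}
\newcommand{\btheta}{\boldsymbol\theta}
\newcommand{\bell}{\boldsymbol\ell}
\newcommand{\bSigma}{\boldsymbol\Sigma}
\newcommand{\bb}{\mathbf b}
\newcommand{\bd}{\mathbf d}
\newcommand{\bg}{\mathbf g}
\newcommand{\bm}{\mathbf m}
\newcommand{\br}{\mathbf r}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bI}{\mathbf I}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bQ}{\mathbf Q}
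\newcommand{\bW}{\mathbf W}

\begin{document}
\title{R-estimation with Autoregressive Errors:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jure\v{c}kov\'a, Koul and Picek estimate the slopes of a linear model by minimizing a dispersion of autoregression rank scores, and state that the estimator has the normal limit $\mathcal N(\mathbf 0,\sigma^2\bQ^{-1})$ whatever the autoregression of the errors. We give a short, self-contained proof under weaker conditions. It consists of a variance bound, an observation about angles and the Lindeberg theorem. The statement needs one qualification. It holds when the lagged errors defining the scores are kept fixed, as the original argument requires, but no estimator computed from the data alone satisfies it for all admissible designs. For the computable estimator we prove the corrected theorem, in which $\bQ$ is replaced by the covariance matrix of the filtered regressors.
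\end{abstract}

\section{Introduction}

Regression data recorded over time often contain both outliers and serial dependence. Ranks protect an estimator against the former. Autoregression rank scores, which do not change when a linear combination of the lags is added to the response, offer protection against the latter.

The model of this paper is
\begin{equation}\label{model}
y_t=\beta_0+\bx_t^\top\bbeta+\varepsilon_t,\qquad
\varepsilon_t=\phi_0+\phi_1\varepsilon_{t-1}+\ldots+\phi_p\varepsilon_{t-p}+u_t,
\end{equation}
observed for $1-p\le t\le n$. The regressors $\bx_t\in\R^s$ are nonrandom, and the innovations $u_t$ are \textit{i.i.d.} with distribution function $F$, mean zero and finite positive variance. As usual, stationarity of the errors is understood in the causal sense: $1-\sum_j\phi_jz^j\neq0$ for $|z|\le1$, and $\varepsilon_t$ is the stationary solution. We wish to estimate $\bbeta$.

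Jure\v{c}kov\'a, Koul and Picek \cite{JKP} inserted the autoregression rank scores of Koul and Saleh \cite{KS} into the dispersion of Jaeckel \cite{Jaeckel}, following the construction in \cite{Jur92} for a nuisance regression. They called the minimizer the \textit{RR-estimator}. Their Theorem 3.1 states that it is consistent, invariant to the autoregression, and asymptotically normal with a covariance matrix free of $\phi_1,\ldots,\phi_p$. The proof quotes the uniform asymptotic linearity of the scores from \cite{KS}, which rests on weighted empirical processes. It then passes to a quadratic approximation, locates the minimizer by convexity, and quotes the limit law from \cite{HJ}.

The shortest established route to results of this kind is that of Pollard \cite{Pollard} and Hjort and Pollard \cite{HP}. It uses a pointwise quadratic expansion of the criterion, one lemma to make the expansion uniform, and another to compare minimizers. We expand only the subgradient, at a fixed point, and replace both lemmas by the elementary Lemma \ref{angle}. The idea that monotonicity makes a pointwise linearization uniform is old; see \cite{Jur71}, \cite{Brown} and \cite{Ritov}. Testing a point of a monotone set against neighboring points is a device of Minty \cite{Minty}. What shortens the proof here is that Lemma \ref{angle} is symmetric in a point and its image. It therefore applies directly to a minimizer, of which we know only that the subgradient vanishes.

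The theorem of \cite{JKP} cannot be proved without specifying which lags enter the scores. Its proof treats the dispersion as convex, with the rank score statistic as subgradient, and treats the lags as those of the autoregression itself. This amounts to fixing the lags at the true errors. For that version we prove the whole statement (Theorem \ref{main}), but that version is not computable from the data. For every computable version the stated limit law is false in general (Proposition \ref{impossible}).

We therefore also prove the correct limit law when the lags are those of the current residuals (Theorem \ref{moving}). This estimator turns out to be a quantile regression of Cochrane--Orcutt type. Such estimators were studied by Weiss \cite{Weiss}, by Davis and Dunsmuir \cite{DD} and recently by Linden \cite{Linden}, and the form of the covariance matrix is not new. Our proof covers the unrestricted global minimizer and needs no hypothesis beyond those of Theorem \ref{main}.

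Section 2 defines the scores and lists the conditions. Section 3 contains the short proof. Section 4 deals with estimators computed from the data, and is not used in Section 3.

\section{Autoregression rank scores and the rank dispersion}

Fix $\alpha\in(0,1)$ and put
\[
\psi(w)=\alpha-I[w<0],\qquad h(w)=w\psi(w)=\max_{\alpha-1\le c\le\alpha}cw,\qquad e_t(\bb)=y_t-\bx_t^\top\bb .
\]
Sums over $t$ run from $1$ to $n$. Let $\mathbf Y^*(\bb')$ be the matrix with rows $(1,e_{t-1}(\bb'),\ldots,e_{t-p}(\bb'))$. The \textit{autoregression rank scores} $\hat a_t(\bb,\bb')$ of the residuals at $\bb$, with lags taken at $\bb'$, solve the linear program
\[
\sum_t e_t(\bb)a_t=\max,\qquad \mathbf Y^*(\bb')^\top\big(\mathbf a-(1-\alpha)\mathbf 1\big)=\mathbf 0,\qquad \mathbf a\in[0,1]^n .
\]
Their average is $1-\alpha$, so the rank dispersion is
\[
\mathcal D_n(\bb,\bb')=\sum_te_t(\bb)\big(\hat a_t(\bb,\bb')-(1-\alpha)\big).
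\]
This is (3.4) of \cite{JKP}. In (3.6) there it is printed with the opposite sign, which would make it nonpositive and, for fixed lags, concave. Linear programming duality, used as in \cite{GJ} and \cite{KS}, gives
\begin{equation}\label{dual}
\mathcal D_n(\bb,\bb')=\min_{\br\in\R^{p+1}}\sum_th\Big(e_t(\bb)-r_0-\sum_{j=1}^pr_je_{t-j}(\bb')\Big).
\end{equation}
We write $\widetilde{\bbeta}_n$ for any minimizer of $\mathcal D_n(\bb,\bbeta)$ over $\bb\in\R^s$ (\textit{fixed lags}), and $\widehat{\bbeta}_n$ for any minimizer of $\mathcal D_n(\bb,\bb)$ (\textit{moving lags}).

Let $\bar\bx_n=n^{-1}\sum_t\bx_t$ and
\[
\bQ_n=n^{-1}\sum_t(\bx_t-\bar\bx_n)(\bx_t-\bar\bx_n)^\top,\qquad \bd_t=(n\bQ_n)^{-1/2}(\bx_t-\bar\bx_n).
\]
Then $\sum_t\bd_t=\mathbf 0$ and $\sum_t\bd_t\bd_t^\top=\bI$. We impose two conditions.
\begin{enumerate}
\item[\textbf{(F)}] $F$ is continuous and has a derivative $\tau>0$ at $q=F^{-1}(\alpha)$.
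\item[\textbf{(X)}] $\bQ_n$ is positive definite for large $n$, and $\max_{1-p\le t\le n}\|\bd_t\|\to0$.
\end{enumerate}
Both follow from the hypotheses of \cite{JKP}. There (F1) gives a positive continuous density $f$, so that $\tau=f(F^{-1}(\alpha))$. Moreover, $\bQ_n$ tends to a positive definite $\bQ$, and (X2) gives $\max_{t\le n}\|\bx_t\|=O(n^{1/4})$. We need neither Fisher information nor exponential tails, and (X) admits polynomial trends.

Finally, put
\[
\sigma^2=\alpha(1-\alpha)/\tau^2,\qquad w_t=u_t-q,\qquad
\bxi_t=(\varepsilon_{t-1}-\E\varepsilon_0,\ldots,\varepsilon_{t-p}-\E\varepsilon_0)^\top .
\]
The $\psi(w_t)$ are bounded and \textit{i.i.d.}, with mean $0$ and variance $\alpha(1-\alpha)$. The sequence $\bxi_t$ is stationary and ergodic, with absolutely summable autocovariances, and $\bxi_t$ is a function of $u_{t-1},u_{t-2},\ldots$ Its covariance matrix $\bSigma$ is positive definite, since a nontrivial linear combination of its coordinates is a nonzero multiple of one innovation plus a function of earlier ones.

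\section{RR-estimator of $\bbeta$ with fixed lags}

\subsection{Asymptotic linearity of the subgradient}

A set $\Gamma\subset\R^k\times\R^k$ is \textit{monotone} if $(\bv_1-\bv)^\top(\bv_1'-\bv')\ge0$ for any two of its elements $(\bv,\bv')$ and $(\bv_1,\bv_1')$. The pairs formed by a point and a subgradient of a convex function at that point make up such a set.

\begin{LEM}\label{angle}
Let $\Gamma$ be monotone and $K,\delta>0$. Suppose that for each $\mathbf c$ with $\|\mathbf c\|\le K+2\delta$ there is a pair $(\bv_1,\bv_1')\in\Gamma$ with both members within distance $\delta$ of $\mathbf c$. Then $\|\bv-\bv'\|<4\delta$ for every $(\bv,\bv')\in\Gamma$ such that $\|\bv\|\le K$ or $\|\bv'\|\le K$.
\end{LEM}
\textbf{Proof.} Otherwise the segment from $\bv$ to $\bv'$ contains a point $\mathbf c$, with $\|\mathbf c\|\le K+2\delta$, at distance at least $2\delta$ from both ends. Take the corresponding pair $(\bv_1,\bv_1')$. Each of the nonzero vectors $\bv_1-\bv$ and $\bv'-\bv_1'$ makes an angle of at most $\arcsin\frac12=30^\circ$ with $\bv'-\bv$. Their inner product is therefore positive, which contradicts monotonicity. \hfill$\Box$

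\medskip
Let $\bg_t=\bg_{nt}$ be nonrandom vectors of fixed dimension such that $\sum_t\|\bg_t\|^2=O(1)$ and $\max_t\|\bg_t\|\to0$. Define
\[
\bz_t=\begin{pmatrix}\bg_t\\ (n\bSigma)^{-1/2}\bxi_t\end{pmatrix},\qquad
L_n(\bv)=\sum_th(w_t-\bz_t^\top\bv),\qquad \bW_n=\sum_t\bz_t\psi(w_t).
\]
The function $L_n$ is convex. The matrices
\[
\bJ_n=\E\sum_t\bz_t\bz_t^\top=\mathrm{diag}\Big(\sum_t\bg_t\bg_t^\top,\ \bI_p\Big)
\]
are bounded, and $\E\|\bW_n\|^2=\alpha(1-\alpha)\,\mathrm{tr}\,\bJ_n=O(1)$.

\begin{LEM}\label{linear}
Under \textbf{(F)}, as $\ny$:
\begin{enumerate}
\item[(i)] for each $K$, $\ \bm=-\bW_n+\tau\bJ_n\bv+o_p(1)$ uniformly over $\|\bv\|\le K$ and over all subgradients $\bm$ of $L_n$ at $\bv$;
\item[(ii)] if $\bJ_n=\bI$, then $\bv=\bW_n/\tau+o_p(1)$ uniformly over all minimizers $\bv$ of $L_n$.
\end{enumerate}
\end{LEM}
\textbf{Proof.} First fix $\bv$, and put $\zeta_t=\bz_t^\top\bv$ and $G(a)=F(q+a)-\alpha$. The subgradient $\bm_n(\bv)=-\sum_t\bz_t\psi(w_t-\zeta_t)$ satisfies
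\[
\bm_n(\bv)+\bW_n=\sum_t\bz_t\big(I[w_t<\zeta_t]-I[w_t<0]\big).
\]
Given the past, the difference of indicators has mean $G(\zeta_t)$ and second moment $|G(\zeta_t)|$. So the right-hand side is the sum of
\begin{itemize}
\item $\tau\sum_t\bz_t\bz_t^\top\bv$,
\item a martingale with mean square at most $\sum_t\E\|\bz_t\|^2|G(\zeta_t)|$,
\item the remainder $\sum_t\bz_t(G(\zeta_t)-\tau\zeta_t)$.
\end{itemize}
That mean square and the mean norm of the remainder are both at most $\sum_t\E\|\bz_t\|^2\omega(\|\bz_t\|)$, where
\[
\omega(x)=\sup_{0<|a|\le x\|\bv\|}\big(|G(a)|+\|\bv\|\,|G(a)/a-\tau|\big)\qquad(\sup\emptyset=0).
\]
By (F), $\omega$ is bounded and nondecreasing, and $\omega(0+)=0$. Now $\|\bz_t\|^2\le\pi_t\eta_t$ with $\pi_t=\|\bg_t\|^2+1/n$ and $\eta_t=1+\|\bSigma^{-1/2}\bxi_t\|^2$. Hence the bound is at most
\[
\Big(\sum_t\pi_t\Big)\,\E\Big[\eta_1\,\omega\Big(\sqrt{\eta_1\textstyle\max_t\pi_t}\Big)\Big],
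\]
which tends to $0$ by dominated convergence. Moreover, $\sum_t\bz_t\bz_t^\top-\bJ_n\pto\mathbf 0$. Indeed, the ergodic theorem applies to the lower diagonal block, and the entries of the off-diagonal block have variance $O(1/n)$ because the autocovariances are summable. Thus, for fixed $\bv$,
\begin{equation}\label{point}
\bm_n(\bv)+\bW_n-\tau\bJ_n\bv\pto\mathbf 0 .
\end{equation}

Choose a constant $\lambda$ with $\bJ_n\le\lambda\bI$ for all $n$, taking $\lambda=1$ in case (ii). To each $\bv$ and each subgradient $\bm$ at $\bv$ assign
\[
\bv'=\frac{\bm+\bW_n}{\lambda\tau}+\Big(\bI-\frac{\bJ_n}{\lambda}\Big)\bv,
\qquad\mbox{so that}\qquad
\bv'-\bv=\frac{\bm+\bW_n-\tau\bJ_n\bv}{\lambda\tau}.
\]
The pairs $(\bv,\bv')$ form a monotone set, since $\bI-\bJ_n/\lambda\ge0$. Apply (\ref{point}) at the points of a finite $\delta/2$-net of the ball of radius $K+2\delta$. It shows that the hypothesis of Lemma \ref{angle} holds with probability tending to one. As $\delta$ is arbitrary, the case $\|\bv\|\le K$ of that lemma gives (i). At a minimizer we may take $\bm=\mathbf 0$. If $\bJ_n=\bI$, then $\bv'=\bW_n/\tau=O_p(1)$, and the case $\|\bv'\|\le K$, with $K$ large, gives (ii). \hfill$\Box$

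\subsection{Consistency and asymptotic distribution}

The following is Theorem 3.1 of \cite{JKP} with fixed lags, under the weaker conditions (F) and (X).

\begin{THE}\label{main}
The estimator $\widetilde{\bbeta}_n$ exists. It is invariant to the intercept and to the autoregression: adding $\mathbf Y^*(\bbeta)\br$ to the response vector, for any $\br\in\R^{p+1}$, does not change it. Under \textbf{(F)} and \textbf{(X)},
\begin{equation}\label{rep}
(n\bQ_n)^{1/2}(\widetilde{\bbeta}_n-\bbeta)=\frac1\tau\sum_t\bd_t\psi(w_t)+o_p(1)\ \dto\ \mathcal N_s(\mathbf 0,\sigma^2\bI).
\end{equation}
In particular, if $\bQ_n\to\bQ$ with $\bQ$ positive definite, then $\widetilde{\bbeta}_n$ is consistent and
\begin{equation}\label{claim}
n^{1/2}(\widetilde{\bbeta}_n-\bbeta)\dto\mathcal N_s(\mathbf 0,\sigma^2\bQ^{-1}).
\end{equation}
\end{THE}
\textbf{Proof.} Put $\bb'=\bbeta$ in (\ref{dual}). Invariance follows by shifting $\br$. Minimizing the dispersion means minimizing the sum in (\ref{dual}) jointly over $(\bb,\br)$. This is a linear program bounded below, so a solution exists.

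Let $\brho=(r_1-\phi_1,\ldots,r_p-\phi_p)^\top$. By (\ref{model}), the argument of $h$ equals
\[
w_t-n^{-1/2}v_0-(\bx_t-\bar\bx_n)^\top(\bb-\bbeta)-\brho^\top\bxi_t=w_t-\bz_t^\top\bv .
\]
Here $v_0$ absorbs $r_0$ and all terms not depending on $t$, and
\[
\bg_t=(n^{-1/2},\bd_t^\top)^\top,\qquad
\bv=\big(v_0,\ (n\bQ_n)^{1/2}(\bb-\bbeta),\ (n\bSigma)^{1/2}\brho\big).
\]
The map $(\bb,\br)\mapsto\bv$ is a bijection, and $\bJ_n=\bI$. The middle block of Lemma \ref{linear}(ii) is the representation in (\ref{rep}). The Lindeberg theorem applies to its independent summands because $\psi$ is bounded and $\max_t\|\bd_t\|\to0$. \hfill$\Box$

\medskip
The representation (\ref{rep}) does not involve $\beta_0,\phi_0,\ldots,\phi_p$. The theorem also covers the alternative definition in \cite{JKP}, through the statistic $\sum_t(\bx_t-\bar\bx_n)\hat a_t(\bb,\bbeta)$. As the scores range over the solutions of their linear program, the negative of this statistic ranges over the subgradients of $\mathcal D_n(\cdot,\bbeta)$ at $\bb$. So it can vanish exactly at the minimizers.

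\section{RR-estimator computed from the observations}

\subsection{Why the covariance matrix must change}

The limit (\ref{claim}) cannot be retained by any rule for obtaining the lags from the data.

\begin{PRO}\label{impossible}
Let $s=p=1$, $\alpha=\phi_1=\frac12$, $\beta_0=\phi_0=0$ and $u_t\sim\mathcal N(0,1)$. Let $x_t=(-1)^{\lfloor\sqrt t\rfloor}$ for $t\ge1$ and $x_t=0$ for $t\le0$. The hypotheses of \cite{JKP} hold, with $Q=1$ and $\sigma^2=\pi/2$. Yet no statistics $T_n=T_n(y_t,\,t\le n)$ satisfy $n^{1/2}(T_n-\beta)\dto\mathcal N(0,\sigma^2Q^{-1})$ for all $\beta\in\R$.
\end{PRO}
\textbf{Proof.} The normal law satisfies (F1) and (F2) of \cite{JKP}. Since $x_t^2=1$ for $t\ge1$ and $\bar x_n\to0$, their conditions (X1)--(X3) hold and $Q=1$. The second moment matrix of $(1,y_{t-1})$ tends to $\mathrm{diag}(1,\beta^2+\frac43)$, which gives the remaining conditions.

The observations with $t\le0$ do not involve $\beta$, and for $t\ge1$
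\[
y_t-\tfrac12y_{t-1}=\beta\,(x_t-\tfrac12x_{t-1})+u_t .
\]
The sign of $x_t$ changes $O(\sqrt n)$ times, so $I_n=\sum_t(x_t-\frac12x_{t-1})^2=n/4+O(\sqrt n)$. Give $\beta$ the standard normal prior $\Phi$. The posterior is normal with variance $1/(1+I_n)$, and among intervals of given length the centered one has the largest posterior probability. Hence
\[
\int P_\beta\big(n^{1/2}|T_n-\beta|\le1\big)\,d\Phi(\beta)\le2\Phi\big(\sqrt{(1+I_n)/n}\big)-1\to2\Phi(\tfrac12)-1 .
\]
If the stated limit law held, the left-hand side would tend to $2\Phi(\sqrt{2/\pi})-1$ by dominated convergence. This is impossible, because $\sqrt{2/\pi}>\frac12$. \hfill$\Box$

\subsection{Consistency and asymptotic distribution with moving lags}

Let $\bx_t^\phi=\bx_t-\sum_j\phi_j\bx_{t-j}$. Define $\bQ_n^\phi$ and $\bd_t^\phi$ from $\bx_1^\phi,\ldots,\bx_n^\phi$ in the same way as $\bQ_n$ and $\bd_t$ were defined from $\bx_1,\ldots,\bx_n$.

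\begin{THE}\label{moving}
Assume \textbf{(F)} and \textbf{(X)}. Then $\bQ_n\le C\bQ_n^\phi$ for some constant $C$ and all large $n$. The estimator $\widehat{\bbeta}_n$ exists with probability tending to one, and
\begin{equation}\label{rep2}
(n\bQ_n^\phi)^{1/2}(\widehat{\bbeta}_n-\bbeta)=\frac1\tau\sum_t\bd_t^\phi\psi(w_t)+o_p(1)\ \dto\ \mathcal N_s(\mathbf 0,\sigma^2\bI).
\end{equation}
In particular, if $\bQ_n\to\bQ$ with $\bQ$ positive definite, then $\widehat{\bbeta}_n$ is $n^{1/2}$-consistent. If also $\bQ_n^\phi\to\bQ^\phi$, the limit law of $n^{1/2}(\widehat{\bbeta}_n-\bbeta)$ is $\mathcal N_s(\mathbf 0,\sigma^2(\bQ^\phi)^{-1})$.
\end{THE}
\textbf{Proof.} Let $M_n(\bb,\br)$ be the sum in (\ref{dual}) with $\bb'=\bb$, and define $\brho$ as before. The function $M_n$ need not be convex. The idea is to treat the products of $\brho$ and $\bb-\bbeta$ as additional coordinates of the convex function $L_n$. The closed set
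\[
\mathcal S_n=\Big\{(\bb,\br):\ M_n(\bb,\br)\le\sum_th(w_t)\Big\}
\]
contains the point with $\bb=\bbeta$, $\brho=\mathbf 0$ and a suitable $r_0$. It therefore contains every minimizer of $M_n$.

\smallskip
\textit{Step 1: the filtered design.} For a unit vector $\mathbf e$, put $\nu_t=\mathbf e^\top\bd_t$ and $\nu_t^\phi=\nu_t-\sum_j\phi_j\nu_{t-j}$. The inverse filter has geometrically decaying coefficients. Solving this recursion for $\nu_t$ therefore gives
\[
1=\Big(\sum_t\nu_t^2\Big)^{1/2}\le C_1\Big(\sum_t(\nu_t^\phi)^2\Big)^{1/2}+C_1\max_{1-p\le t\le0}|\nu_t| ,
\]
with $C_1$ depending only on the $\phi_j$. By (X), the last term tends to $0$ uniformly in $\mathbf e$. So does $\sum_t\nu_t^\phi$, because $\sum_t\nu_t=0$. Hence the centered sum of squares of the $\nu_t^\phi$ is eventually at least $(2C_1)^{-2}$ for all $\mathbf e$. This says that $\bQ_n\le4C_1^2\bQ_n^\phi$.

Consequently $\tilde\bd_t=(n\bQ_n^\phi)^{-1/2}(\bx_t-\bar\bx_n)$ satisfies $\|\tilde\bd_t\|\le2C_1\|\bd_t\|$. Since $\bd_t^\phi$ is obtained by centering $\tilde\bd_t-\sum_j\phi_j\tilde\bd_{t-j}$, we also have $\max_t\|\bd_t^\phi\|\to0$.

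\smallskip
\textit{Step 2: $\brho=o_p(1)$ uniformly on $\mathcal S_n$.} This is a consistency argument of Wald's type. The argument of $h$ in $M_n$ has the form $w_t-\brho^\top\bxi_t-\ell_t$. Here $\bell$ lies in the nonrandom subspace $\mathcal L_n\subset\R^n$ spanned by the constant and by the regressors with lags $0,\ldots,p$. On $\R^p\times\mathcal L_n$ consider the norm $N(\brho,\bell)=\|\brho\|+n^{-1}\sum_t|\ell_t|$ and the convex function
\[
\Delta_n(\brho,\bell)=n^{-1}\sum_t\big[h(w_t-\brho^\top\bxi_t-\ell_t)-h(w_t)\big].
\]
Fix $\delta>0$. Since $\Delta_n$ vanishes at the origin and is nonpositive at the points coming from $\mathcal S_n$, it suffices to show that, with probability tending to one, $\Delta_n>0$ on the whole sphere $N=\delta$.

We have $\E[h(w_1-a)-h(w_1)]=\int_0^aG(x)\,dx>0$ for $a\ne0$, and $\bSigma$ is positive definite. So the convex function
\[
H(\brho,a)=\E\big[h(w_1-\brho^\top\bxi_1-a)-h(w_1)\big]
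\]
is positive except at the origin, where it vanishes. By compactness and convexity, $H(\brho,a)\ge\kappa(\|\brho\|+|a|-\delta/2)$ everywhere, for some $\kappa>0$. Thus $\E\Delta_n\ge\kappa\delta/2$ on the sphere.

Next we use the Efron--Stein inequality \cite{Steele}: if $T$ is a square integrable function of independent variables, and $T_i$ results from replacing the $i$th of them by an independent copy, then $\mathrm{Var}\,T\le\frac12\sum_i\E(T-T_i)^2$. At any point of the sphere, $\Delta_n$ is a function of the independent variables $\bxi_1,u_1,\ldots,u_n$. It is Lipschitz in each of them with constant $O(1/n)$, again by the geometric decay. Hence $\mathrm{Var}\,\Delta_n=O(1/n)$ uniformly on the sphere.

Finally, $\Delta_n$ is Lipschitz for the norm $N$ with constant $1+n^{-1}\sum_t\|\bxi_t\|$, which converges in probability to a finite number. In a normed space of dimension $k$, the sphere of radius $\delta$ has a $\gamma$-net of at most $(1+2\delta/\gamma)^k$ points, and here $k\le p+1+s(p+1)$. Chebyshev's inequality at the points of such a net, with $\gamma$ small and fixed, completes the step.

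\smallskip
\textit{Step 3: the rate.} Put $\btheta=(n\bQ_n^\phi)^{1/2}(\bb-\bbeta)$. The argument of $h$ in $M_n$ equals
\[
w_t-n^{-1/2}v_0-\Big(\bd_t^\phi-\sum_j\rho_j\tilde\bd_{t-j}\Big)^\top\btheta-\brho^\top\bxi_t ,
\]
where $v_0$ absorbs $r_0$ and the other terms not depending on $t$. The map $(\bb,\br)\mapsto(v_0,\btheta,\brho)$ is a homeomorphism. Thus $M_n(\bb,\br)=L_n(\bv)$ with
\[
\bg_t=\big(n^{-1/2},\ \bd_t^\phi,\ \tilde\bd_{t-1},\ldots,\tilde\bd_{t-p}\big),\qquad
\bv=\big(v_0,\ \btheta,\ -\rho_1\btheta,\ldots,-\rho_p\btheta,\ (n\bSigma)^{1/2}\brho\big).
\]
By Step 1, Lemma \ref{linear}(i) applies to these $\bg_t$. The product blocks $-\rho_j\btheta$ have joint norm at most $\|\brho\|\,\|\bv\|$, and the submatrix of $\bJ_n$ belonging to the other blocks is the identity. By Step 2, with probability tending to one, $\bv^\top\bJ_n\bv\ge\frac12\|\bv\|^2$ throughout $\mathcal S_n$.

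Suppose that a point of $\mathcal S_n$ has $\|\bv\|\ge K$, and put $\bar\bv=K\bv/\|\bv\|$. Convexity gives $L_n(\bar\bv)\le L_n(\mathbf 0)$. On the other hand, integrating Lemma \ref{linear}(i) along the segment from $\mathbf 0$ to $\bar\bv$ gives, uniformly over such points,
\[
L_n(\bar\bv)-L_n(\mathbf 0)=-\bar\bv^\top\bW_n+\tfrac\tau2\,\bar\bv^\top\bJ_n\bar\bv+o_p(1)\ge-K\|\bW_n\|+\tfrac\tau4K^2+o_p(1).
\]
For large $K$ and $n$, the right-hand side is positive with probability as close to one as we wish. Hence $\sup_{\mathcal S_n}\|\bv\|=O_p(1)$. In particular, with probability tending to one, $\mathcal S_n$ is compact and $M_n$ attains its minimum.

\smallskip
\textit{Step 4: the representation.} Take a minimizer of $M_n$ and hold $v_0$ and $\brho$ fixed. Then $\bv$ is affine in $\btheta$, and $\btheta$ minimizes the convex function $L_n(\bv)$. By the chain rule for subgradients, $L_n$ has a subgradient $\bm$ at $\bv$ such that $\bm_\theta=\sum_j\rho_j\bm_j$. Here $\bm_\theta$ and $\bm_j$ are the blocks of $\bm$ belonging to $\btheta$ and $-\rho_j\btheta$.

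Lemma \ref{linear}(i) and Step 3 give $\bm=-\bW_n+\tau\bJ_n\bv+o_p(1)=O_p(1)$. Therefore $\bm_\theta=o_p(1)$ by Step 2. The product blocks of $\bv$ are also $o_p(1)$, so the $\btheta$-block of $\bJ_n\bv$ is $\btheta+o_p(1)$. The $\btheta$-block of the expansion of $\bm$ now reads
\[
\tau\btheta=\sum_t\bd_t^\phi\psi(w_t)+o_p(1).
\]
The Lindeberg theorem and Step 1 give (\ref{rep2}). \hfill$\Box$

\medskip
Thus $\widehat{\bbeta}_n$ has the limit law (\ref{claim}) when $\bQ^\phi=\bQ$, for example when $\phi_1=\ldots=\phi_p=0$. In Proposition \ref{impossible} we have $Q^\phi=Q/4$. In the simulation design of \cite{JKP}, with independent regressors and $\phi_1=0.7$, we have $\bQ^\phi=1.49\,\bQ$ almost surely. So the stated variance can be either too small or too large.

\section{Conclusion}

By duality, the RR-estimator with fixed lags is a subvector of a regression quantile. Its asymptotic normality follows from the behavior of the subgradient at finitely many points, without empirical processes, a quadratic approximation or a preliminary proof of consistency. When the lags are computed from the residuals, the same lemma shows that the estimator remains asymptotically normal, but its covariance matrix depends on the autoregression through the filtered regressors. Standard errors should therefore be based on $\bQ_n^\phi$.

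\end{document}
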